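\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{mainthm}{Theorem~\ref{thm:main}}

\newcommand{\tail}{x_{\overline{[k]}}}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\median}{median}
\DeclareMathOperator{\Var}{Var}

\title{An Elementary Proof of the Improved Concentration Bound for Count-Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minton and Price showed that Count-Sketch with $R$ rows, $k\ge2$ columns and
fully random hashing estimates any fixed coordinate of $x$ with squared error
at most $(t/R)\norm{\tail}^2/k$, except with probability $2e^{-\Omega(t)}$, for
every $t\le R$. Here $\tail$ is $x$ with its $k$ largest entries removed. Their
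proof goes through the Fourier transform. We prove the same theorem using only
Chebyshev's inequality, Cauchy--Schwarz and counting. The error of one row is
distributed exactly as the difference of two independent copies of a random
subset sum, and two independent copies often land in the same short interval.

As a supplement, we give a short proof of a stronger form of their
concentration bound for sets of coordinates.
\end{abstract}

\section{Introduction}

A basic task in streaming is to compress a vector $x\in\mathbb{R}^n$ into a few
linear measurements from which any coordinate can later be estimated. The
standard tool is the Count-Sketch of Charikar, Chen and
Farach-Colton~\cite{CCF02}. It is a table with $R$ rows and $C$ columns. Row $u$
has hash functions $h_u:[n]\to[C]$ and $s_u:[n]\to\{\pm1\}$, and the table
entries and estimates are
\[
y_{u,v}=\sum_{j:\,h_u(j)=v}s_u(j)x_j,
\qquad
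\wh x_i=\median_{u\in[R]}\ s_u(i)\,y_{u,h_u(i)}.
\]
With $C=\Theta(k)$, the original analysis bounds $(\wh x_i-x_i)^2$ by
$\norm{\tail}^2/k$ with probability $1-e^{-\Omega(R)}$. In that analysis extra
rows only lower the failure probability. Minton and Price~\cite{MP14} found
that they also shrink the typical squared error, by a factor of $R$.

\paragraph{Our result.}
We give an elementary proof of the main theorem of~\cite{MP14}, over its whole
range of parameters.

\begin{mainthm}
Let $\wh x$ be the output of Count-Sketch on $x$, with $R$ rows, $k\ge2$ columns
and fully random hashing. For every $i\in[n]$ and $0<t\le R$,
\[
\Pr\left[(\wh x_i-x_i)^2>\frac tR\cdot\frac{\norm{\tail}^2}{k}\right]<2e^{-t/4608}.
\]
\end{mainthm}

The proof is in Sections~\ref{sec:lemmas} and~\ref{sec:main} and relies on no
cited result. We have not tried to optimize the constant.

The difficulty in the theorem is to show that a single row has error at most
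$\eps\norm{\tail}/\sqrt k$ with probability $\Omega(\eps)$, however small $\eps$
is. The treatments we know of all obtain this by Fourier analysis. Price's
lecture notes~\cite{Pri} take that route. Aamand, Indyk and
Vakilian~\cite{AIV19} quote the Fourier-analytic bound from~\cite{MP14}. Pagh and
Thorup~\cite{PT22} avoid Fourier analysis when handling the noise added for
privacy, but they too import the single-row bound from~\cite{MP14}.

\paragraph{Implications.}
Minton and Price also bound the total squared error on a fixed set $S$ of at
most $k$ coordinates, with failure probability polynomially small in
$|S|$~\cite[Theorem~6.5]{MP14}. They compare Count-Sketch with two modified
sketches to estimate covariances, and then amplify the result by iterated
medians. In Section~\ref{sec:sets} we derive a stronger bound directly from our
single-row lemma and Hoeffding's inequality. That section is not needed for
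Theorem~\ref{thm:main}.

\paragraph{Limitations.}
Like~\cite{MP14}, we assume fully random hash functions; see Kacham et
al.~\cite{KPTW23} for a derandomization. The Fourier lemma
\cite[Lemma~3.1]{MP14} covers every symmetric variable with finite variance and
nonnegative Fourier transform. We do not reprove it in that generality, which
Count-Sketch does not require.

\paragraph{Our techniques.}
We keep the outline of~\cite{MP14}: separate the $k$ largest coordinates from
the rest, bound one row, and pass to the median. We replace the middle step.
There, Minton and Price show that the tail's contribution has a nonnegative
Fourier transform, bound the indicator of an interval below by a triangle
function, express the triangle as a Fourier integral, exchange the order of
integration, and estimate both transforms at low frequencies.

We observe instead that each other coordinate enters the error of a row with a
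coefficient in $\{-1,0,1\}$ which, as soon as there are two columns, is
distributed as the difference of two independent flips of a biased coin. So the
tail's contribution is distributed as $Y-Y'$, with $Y$ and $Y'$ independent and
identically distributed. By Chebyshev's inequality, $O(1/\eps)$ short intervals
carry half of the distribution of $Y$. By Cauchy--Schwarz, $Y$ and $Y'$ fall in
the same one with probability $\Omega(\eps)$.

This collision argument for i.i.d.\ variables is well known; see Alon and
Yuster~\cite{AY95} and, for the form used here, Li and
Madiman~\cite[Corollary~3.4]{LM16}. The closest work in method is that of He,
Ju\v{s}kevi\v{c}ius, Narayanan and Spiro~\cite[Lemmas~2.2 and~2.3]{HJNS24}, who
combine it with Chebyshev's inequality to replace harmonic analysis in the
reverse Littlewood--Offord problem. Subtracting independent coins is the
standard symmetrization. Indeed, the introduction of~\cite{MP14} notes that a
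pair of fair signs cancels with probability $1/2$, and the 2020 lectures
in~\cite{Pri} study averages of pairs of symmetric samples; both then use the
Fourier transform. What we add is the observation that a Count-Sketch row is
exactly an i.i.d.\ difference for every $k\ge2$, so that the collision argument
alone is enough.

\section{Preliminaries}

\paragraph{Notation.}
Relabel the coordinates so that $|x_1|\ge\dots\ge|x_n|$. We call the indices
$j\le k$ the \emph{head} and the others the \emph{tail}, and write $x_A$ for the
restriction of $x$ to a set $A$. \emph{Fully random} means that all the values
$h_u(j)$ and $s_u(j)$ are uniform and mutually independent.

When $R$ is even, the median may be any point between the two middle values. We
use only that if the median of $R$ numbers is greater than $\tau$, then at least
$R/2$ of the numbers are, and likewise for ``less than.''

A \emph{$p$-sign} is a random variable that takes each of the values $+1$ and
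$-1$ with probability $p/2$ and is $0$ otherwise.

\paragraph{Row errors.}
The error of row $u$ on coordinate $i$ is
\begin{equation}\label{e:row}
Z_{u,i}:=s_u(i)\,y_{u,h_u(i)}-x_i=\sum_{j\ne i}\xi_jx_j,
\qquad
\xi_j=s_u(i)s_u(j)\,\mathbf 1[h_u(j)=h_u(i)].
\end{equation}
Given any values of $h_u(i)$ and $s_u(i)$, the $\xi_j$ are independent
$(1/C)$-signs, so this also holds without conditioning. Thus
$Z_{1,i},\dots,Z_{R,i}$ are i.i.d.\ and symmetric, and $\wh x_i-x_i$ is their
median.

\section{Concentration Lemmas}\label{sec:lemmas}

Our first lemma takes the place of the Fourier argument.

\begin{lemma}\label{l:small}
Let $X=\sum_j\xi_ja_j$ be a finite sum, where the $a_j$ are real numbers and
the $\xi_j$ are independent $p$-signs with $p\le1/2$. If $\sigma\ge0$ and
$\E[X^2]\le\sigma^2$, then for all $0<\eps\le1$,
\[
\Pr[|X|\le\eps\sigma]\ge\eps/12.
\]
\end{lemma}

\begin{proof}
Assume $\sigma>0$, since otherwise $X=0$. Because $p\le1/2$, there is a
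$q\in[0,1/2]$ with $2q(1-q)=p$. Let $b_j,b_j'\in\{0,1\}$ be independent bits,
each equal to $1$ with probability $q$. Then the $b_j-b_j'$ are independent
$p$-signs, so $X$ is distributed as $Y-Y'$, where
\[
Y=\sum_jb_ja_j\qquad\text{and}\qquad Y'=\sum_jb_j'a_j
\]
are i.i.d. In particular $\Var(Y)=\E[X^2]/2\le\sigma^2/2$. By Chebyshev's
inequality, $Y$ lies in $I=(\E Y-\sigma,\E Y+\sigma)$ with probability at least
$1/2$.

Partition $I$ into $m=\lceil2/\eps\rceil\le3/\eps$ intervals $I_1,\dots,I_m$ of
length at most $\eps\sigma$. If $Y$ and $Y'$ lie in the same one, then
$|Y-Y'|\le\eps\sigma$. So by Cauchy--Schwarz,
\[
\Pr[|X|\le\eps\sigma]\ \ge\ \sum_{r=1}^m\Pr[Y\in I_r]^2
\ \ge\ \frac{\Pr[Y\in I]^2}{m}\ \ge\ \frac{\eps}{12}.\qedhere
\]
\end{proof}

The second lemma is the i.i.d.\ case of \cite[Lemma~3.3]{MP14}. We prove it by
the textbook calculation for a majority vote.

\begin{lemma}\label{l:median}
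Let $Z_1,\dots,Z_R$ be i.i.d.\ and symmetric, with
$\Pr[|Z_1|\le\tau]\ge\rho>0$. Then
\[
\Pr\Bigl[\bigl|\median_uZ_u\bigr|>\tau\Bigr]<2e^{-R\rho^2/2}.
\]
\end{lemma}

\begin{proof}
By symmetry, $\theta:=\Pr[Z_1>\tau]\le(1-\rho)/2$. If the median exceeds $\tau$,
then the set $\{u:Z_u>\tau\}$ has some size $r\ge R/2$. There are at most $2^R$
such sets, and each occurs with probability
$\theta^r(1-\theta)^{R-r}\le(\theta(1-\theta))^{R/2}$. The total is at most
\[
(4\theta(1-\theta))^{R/2}\le(1-\rho^2)^{R/2}<e^{-R\rho^2/2}.
\]
The event that the median is below $-\tau$ is handled in the same way.
\end{proof}

\section{Count-Sketch}\label{sec:main}

\begin{theorem}[{\cite[Theorem~4.1]{MP14}}]\label{thm:main}
Let $\wh x$ be the output of Count-Sketch on $x$, with $R$ rows, $k\ge2$ columns
and fully random hashing. For every $i\in[n]$ and $0<t\le R$,
\[
\Pr\left[(\wh x_i-x_i)^2>\frac tR\cdot\frac{\norm{\tail}^2}{k}\right]<2e^{-t/4608}.
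\]
\end{theorem}

\begin{proof}
Put $\sigma=\norm{\tail}/\sqrt k$ and $\eps=\sqrt{t/R}\le1$. In~\eqref{e:row} the
$\xi_j$ are independent $(1/k)$-signs, and $1/k\le1/2$. The head terms all
vanish with probability at least $(1-1/k)^k\ge1/4$. The sum of the tail terms is
independent of them and has second moment at most $\sigma^2$. Applying
Lemma~\ref{l:small} to that sum gives
\[
\Pr[|Z_{u,i}|\le\eps\sigma]\ge\frac14\cdot\frac{\eps}{12}=\frac{\eps}{48}.
\]
By Lemma~\ref{l:median},
$\Pr[|\wh x_i-x_i|>\eps\sigma]<2e^{-R(\eps/48)^2/2}=2e^{-t/4608}$.
\end{proof}

\section{Concentration for Sets}\label{sec:sets}

The proof of the main theorem is now complete. In this section we show that
Lemma~\ref{l:small} also controls many coordinates at once.

\begin{theorem}\label{thm:sets}
There is an absolute constant $K$ such that the following holds. Let $\wh x$ be
the output of Count-Sketch on $x$, with $R$ rows, $C=ck$ columns for some
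$c\ge K$, and fully random hashing. For every $S\subseteq[n]$ with
$1\le|S|\le k$,
\[
\Pr\left[\norm{\wh x_S-x_S}^2>\frac{|S|}{R}\cdot\frac{\norm{\tail}^2}{k}\right]
\le2^{-|S|}+|S|\,(K/c)^{R/2}.
\]
\end{theorem}

If $R=\Omega(\log k)$ and $d$ is a constant, then a large enough constant $c$
makes the right side $O(|S|^{-d})$. This is \cite[Theorem~6.5]{MP14}.

We will reveal each coordinate's column up to a choice among two or three. This
makes different parts of a row independent, while leaving enough randomness for
Lemma~\ref{l:small}. A similar two-stage sampling appears in
\cite[Lemma~A.2]{MP14}.

Write $e_i=\wh x_i-x_i$, and set
\[
L=3\cdot48^2,\qquad\mu=\frac{\norm{\tail}}{\sqrt{2Lk}}.
\]
Partition the columns into \emph{blocks} of size $2$ or $3$. Let $g_u(j)$ be the
block containing $h_u(j)$, and let $N_{u,i}=\{j\ne i:g_u(j)=g_u(i)\}$. Call
$g=(g_u(j))_{u,j}$ \emph{good} if, for every $i\in S$,
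\begin{enumerate}
\item[(a)] $\norm{x_{N_{u,i}}}\le\mu$ for at least $R/2$ rows $u$, and
\item[(b)] $\sum_u|N_{u,i}\cap S|\le R$.
\end{enumerate}

We use Hoeffding's inequality~\cite[Theorem~2]{Hoe63}: if $W$ is a sum of
independent variables confined to intervals of lengths $w_1,w_2,\dots$, then
$\Pr[W-\E W\ge\lambda]\le\exp(-2\lambda^2/\sum_rw_r^2)$ for all $\lambda>0$.

\begin{lemma}\label{l:joint}
Fix a good $g$, a nonempty $T\subseteq S$, and numbers $\eps_i\in(0,1]$ and
$\eta_i\in\{\pm1\}$ for $i\in T$. With $V=R\sum_{i\in T}\eps_i^2$,
\[
\Pr[\eta_ie_i>\eps_i\mu\text{ for all }i\in T\mid g]\le e^{-V/48^2}.
\]
\end{lemma}

\begin{proof}
Condition on $g$ throughout. Since $e_i$ is the median of the $Z_{u,i}$, the
event in question implies $W\ge0$, where
\[
W=\sum_{u=1}^R\sum_{i\in T}\eps_i
\Bigl(\mathbf 1[\eta_iZ_{u,i}>\eps_i\mu]-\tfrac12\Bigr).
\]
The pairs $(h_u(j),s_u(j))$ are still independent, with $h_u(j)$ uniform in its
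block. Hence $Z_{u,i}=\sum_{j\in N_{u,i}}\xi_jx_j$, where the $\xi_j$ are
independent $p$-signs with $p\in\{1/2,1/3\}$. By symmetry, every term of $W$ has
mean at most $0$. For the rows in~(a), Lemma~\ref{l:small} improves this to
$-\eps_i^2/24$. Therefore $\E W\le-V/48$.

Group the terms of $W$ by the row $u$ and the block $B=g_u(i)$. Different groups
depend on disjoint sets of hash values, so they are independent. The sum of a
group is confined to an interval of length
$w_{u,B}=\sum_{i\in T:\,g_u(i)=B}\eps_i$. By Cauchy--Schwarz and~(b),
\[
\sum_{u,B}w_{u,B}^2\le\sum_{i\in T}\eps_i^2\sum_u\bigl(1+|N_{u,i}\cap S|\bigr)\le2V.
\]
Hoeffding's inequality now gives
$\Pr[W\ge0]\le\exp\bigl(-2(V/48)^2/(2V)\bigr)=e^{-V/48^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
We first show that, except with probability $|S|(K/c)^{R/2}$, the assignment $g$
is good and $|e_i|\le\mu$ for all $i\in S$.

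Fix $i\in S$. Given $g_1(i),\dots,g_R(i)$, the events $j\in N_{u,i}$ are
independent over all $u$ and $j\ne i$, and each has probability at most $3/C$.
So (b) fails for $i$ with probability at most
$\binom{Rk}{R}(3/C)^R\le(3e/c)^R$.

Next, $N_{u,i}$ meets the head with probability at most $3/c$, and the tail
contributes at most $3\norm{\tail}^2/C=6L\mu^2/c$ to
$\E\norm{x_{N_{u,i}}}^2$. By Markov's inequality,
$\Pr[\norm{x_{N_{u,i}}}>\mu]\le\theta:=(3+6L)/c$. (If $\mu=0$, the tail is zero
and only the head matters.) Splitting~\eqref{e:row} into head and tail in the
same way gives $\Pr[|Z_{u,i}|>\mu]\le(1+2L)/c\le\theta$. The rows are
independent, so each of these two events occurs in $R/2$ or more rows with
probability at most $2^R\theta^{R/2}$. This bounds both the probability that (a)
fails for $i$ and the probability that $|e_i|>\mu$. A union bound over $i\in S$
proves the claim, for a large enough absolute constant $K$.

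Now fix a good $g$, and put $\Delta=L\mu^2/R$, so that the threshold in the
theorem is $2|S|\Delta$. Suppose that $|e_i|\le\mu$ for all $i\in S$ but
$\sum_{i\in S}e_i^2>2|S|\Delta$. This forces $\mu>0$. The integers
$m_i=\max\{0,\lceil e_i^2/\Delta\rceil-1\}$, for $i\in S$, sum to more than
$|S|$. Decrease them, keeping them nonnegative integers, until they sum to
exactly $|S|$. On $T=\{i:m_i>0\}$ we have $m_i\Delta<e_i^2\le\mu^2$. So the event
of Lemma~\ref{l:joint} occurs with
\[
\eps_i=\sqrt{m_iL/R}\le1,\qquad\eta_i=\operatorname{sign}(e_i),\qquad V=L|S|.
\]
There are at most $\binom{2|S|-1}{|S|}\le4^{|S|}$ possibilities for $(m_i)$ and
at most $2^{|S|}$ for $(\eta_i)$. By Lemma~\ref{l:joint} and a union bound, our
supposition has conditional probability at most
$8^{|S|}e^{-3|S|}\le2^{-|S|}$.
\end{proof}

\end{document}
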